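# Convexity in Variable Network Games: A Threshold in the Erdős–Rényi Critical Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a variable network game every coalition has an expected worth, and the Expected Myerson Value is the Shapley value of this expected game. Suppose that each connected group of players earns its worth in a convex cooperative game. We ask which network formation probability distributions *preserve convexity*, in the sense that the expected game is then always convex.

We locate the threshold when all links among $n$ players form independently with a common probability $p$ and $n$ is large. Convexity is preserved if $p\le n^{-1}+\frac32 n^{-4/3}$. It is not preserved if $n^{-1}+Ln^{-4/3}\le p<1$, where $L$ is an absolute constant. In the first range the Expected Myerson Value of every convex game lies in the core of the expected game. If $p=c/n$ with a fixed $c>c_0\approx2.02$ and $n$ is large, this fails for some convex game.

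**Keywords:** Variable network game; Expected Myerson Value; convex game; core; random network; phase transition.

**JEL classification:** C71, D85.

## 1 Introduction

Myerson (1977) proposed that a coalition embedded in a network should earn the sum of the worths of its connected parts. The Myerson Value is the Shapley value of this restricted game. If the restricted game is convex, its Shapley value lies in its core (Shapley, 1971), so no coalition gains by withdrawing.

A network can destroy convexity, because players on parallel routes are substitutes. Van den Nouweland and Borm (1991) showed that a network preserves the convexity of all games if and only if it is *cycle-complete*: the players on any cycle are all linked to each other. Later contributions treat average convexity (Slikker, 1998), weighted average convexity (Skoda and Venel, 2022) and other ways of partitioning coalitions (Skoda, 2019). All of them concern one fixed network.

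Calvo et al. (1999) let links form independently at random, and Gómez et al. (2008) allowed arbitrary distributions over networks. Chakrabarti et al. (2021) combined such distributions with the network games of Jackson and Wolinsky (1996) to obtain *variable network games*. They showed that the Expected Myerson Value is the Shapley value of an expected coalitional game. Their running example has a buyer, a seller and one intermediary.

**Our question: Are intermediaries complements?** Add a second intermediary to that example. In some networks the two intermediaries compete, and in others both are needed. Convexity of the expected game depends only on the balance of these effects. A distribution may therefore preserve convexity although the networks that it produces do not.

Our first theorem shows that this is the only issue. An arbitrary distribution preserves convexity if and only if any two pure intermediaries are complements in expectation. For anonymous distributions this amounts to $\binom{n-2}{2}$ explicit inequalities.

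Our second and main theorem decides these inequalities for independent links with a common probability $p$, for large $n$ and outside an interval of length $O(n^{-4/3})$. Convexity is lost at
$$p=n^{-1}+\Theta(n^{-4/3}),$$
which is inside the critical window where the giant component of Erdős and Rényi (1960) emerges. At $p=1/n$ convexity is preserved, although the probability that the realised network is cycle-complete tends to zero.[^1] Thus the result cannot be obtained by averaging the theorem of van den Nouweland and Borm.

Our third theorem shows that the core stability of the Expected Myerson Value also fails at a bounded expected degree.

To our knowledge, convexity that arises from such cancellation between networks has not been studied. The closest probabilistic work is by Janson and Warnke (2018), who locate the maximum of the logarithmic derivative of the expected component size in the same window. We use estimates from that paper, from van der Hofstad and Spencer (2006) and from Janson and Spencer (2007). The device of differentiating the limiting component intensity in the window parameter is taken from Janson and Spencer.

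**Structure of the paper.** Section 2 contains the model, an example and the results that we cite. Section 3 characterizes the distributions that preserve convexity. Section 4 establishes the threshold. Section 5 treats the core and the Expected Position Value. Section 6 lists what remains open.

[^1]: The numbers of chordless cycles of lengths $4,\dots,k$ converge to independent Poisson variables with means $1/8,\dots,1/(2k)$; see Bollobás (2001). The sum of these means diverges as $k\to\infty$.

## 2 Preliminaries

Let $N$ be a set of $n\ge4$ players. We write $\#S$ for the size of $S$, $S+i$ for $S\cup\{i\}$, and $x_+=\max\{x,0\}$.

### 2.1 Convex games and variable network games

A cooperative game is a map $u\colon2^N\to\mathbb R$ with $u(\varnothing)=0$. Its Shapley value is $\phi(u)$. Its *core* consists of the divisions of $u(N)$ that give every coalition $S$ at least $u(S)$. The game is *convex* if
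$$\Delta_{ij}u(S):=u(S+i+j)-u(S+i)-u(S+j)+u(S)\ge0$$
for all $S$ and all distinct $i,j\notin S$. Let $\mathcal K$ be the cone of convex games in which singletons have worth zero. These games are nonnegative and monotone.

A network $g$ is a set of links $ij$ between players, and $g|S$ is its restriction to $S$. The *classes* of $g|S$ are the maximal connected subsets of $S$, including singletons. They form a partition $S/g$. A game $u\in\mathcal K$ defines the component additive network game $v_u(g)=\sum_{T\in N/g}u(T)$.

Let $\mathbb P^N$ be the set of probability distributions on networks. For $\rho\in\mathbb P^N$, the *expected game* is
$$\omega^u_\rho(S)=\sum_g\rho(g)\,\omega^u_g(S),\qquad\text{where }\ \omega^u_g(S)=\sum_{T\in S/g}u(T).\tag{1}$$
Formula (1) makes sense for any game $u$. It leaves additive games unchanged, so the normalisation of singletons is harmless. The Expected Myerson Value of the variable network game $(v_u,\rho)$ is $\Psi^{\mathrm m}(v_u,\rho)=\phi(\omega^u_\rho)$ (Chakrabarti et al., 2021, Lemma 4.3).

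**Definition 2.1.** A distribution $\rho$ **preserves convexity** if $\omega^u_\rho$ is convex for every $u\in\mathcal K$. It is **anonymous** if it is invariant under all permutations of the players.

We write $\mu_p$ for the distribution under which all links form independently with probability $p$. Throughout, $q=1-p$.

**Example 2.2 (Trade with two intermediaries).** Let $N=\{a,b,i,j\}$. In the *trade game* a coalition is worth $1$ if it contains the seller $a$ and the buyer $b$, and $0$ otherwise.

The quantity $\Delta_{ij}\omega^u_g(\{a,b\})$ equals $1$ if $g$ is one of the paths $a\,i\,j\,b$ and $a\,j\,i\,b$. It equals $-1$ if $ab\notin g$ and both intermediaries are linked to both traders. Otherwise it is zero. Hence
$$\Delta_{ij}\omega^u_{\mu_p}(\{a,b\})=2p^3q^3-p^4q=p^3q(1-2p)(2-p).$$
The intermediaries are complements for $0<p<\frac12$ and substitutes for $\frac12<p<1$. ◆

### 2.2 Known results on random networks

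The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Numbering in the cited papers refers to their arXiv versions.

Let $M$ be the moment generating function of the area under a standard Brownian excursion, and put $\psi(z)=M(z)e^{-z^2/24}$. The function $\psi$ is continuous and positive, with $\psi(0)=1$ and $\psi(z)\sim z^2/2$ as $z\to\infty$ (Janson and Spencer, 2007, (3.4)).

**Connectivity.** Let $P_k$ be the probability that $k$ players form a connected network under $\mu_p$, and put $Q_k=P_k/(1-q^k)^{k-1}$. Then $Q_k\le1$ (van der Hofstad and Spencer, 2006, Theorem 1.1). Let $k\to\infty$ with $x=kp$ bounded.

- If $pk^{3/2}\to\infty$, then $Q_k\sim1-(1+x)e^{-x}$ (van der Hofstad and Spencer, 2006, Theorem 1.2 and (1.29)–(1.30)).
- If $pk^{3/2}\to z<\infty$, then $P_k\sim k^{k-2}p^{k-1}q^{\binom{k-1}2}M(z)$ (Janson and Spencer, 2007, (3.10); the case $z=0$ follows by monotonicity).

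In the second case $(1-q^k)^{k-1}\sim(kp)^{k-1}q^{\binom{k-1}2}e^{z^2/24}$. The two cases therefore combine into
$$kQ_k\sim\psi(pk^{3/2})\cdot\frac{2\,(1-(1+x)e^{-x})}{x^2}.\tag{2}$$
The last factor tends to $1$ as $x\to0$. It follows that $Q_{k'}\sim Q_k$ whenever $k'\sim k$, and that $kQ_k\le C(1+p^2k^3)$ whenever $kp\le2$.

**The critical window.** Let $W$ be a standard Brownian motion. Aldous (1997) described the critical component sizes by the excursions of $W(s)+\lambda s-s^2/2$ above its running minimum. By Janson and Spencer (2007, Theorems 1.1 and 4.1), the lengths of these excursions have intensity
$$\Lambda_\lambda(y)=(2\pi)^{-1/2}y^{-5/2}\psi(y^{3/2})\exp\!\big(-\tfrac12y(y/2-\lambda)^2\big),\tag{3}$$
and
$$\int_\varepsilon^\infty y\Lambda_\lambda(y)\,dy=\sqrt{2/(\pi\varepsilon)}+\lambda+o(1)\qquad(\varepsilon\to0).\tag{4}$$

**Pairs of classes.** If $\#S=m$ and $mp\le1+O(m^{-1/3})$, then Janson and Warnke (2018, Theorem 2.3(i) and Lemma 2.5) give
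$$\mathbb E\sum_{T,T'\in S/g,\ T\ne T'}(\#T)^2(\#T')^2=O(m^{8/3}).\tag{5}$$

## 3 Characterizing the preservation of convexity

A game $u$ is *carried by* $S$ if $u(T)=u(T\cap S)$ for all $T$. The players outside $S$ are then pure intermediaries. For $1\le t<\#S$, the *quota game*
$$u_{S,t}(T)=(\#(T\cap S)-t)_+$$
belongs to $\mathcal K$ and is carried by $S$. The trade game is $u_{\{a,b\},1}$. For an anonymous $\rho$ and $\#S=m$, put
$$\Delta_\rho(m,t)=\Delta_{ij}\,\omega_\rho^{u_{S,t}}(S).$$

**Theorem I.**

*(a) A distribution $\rho$ preserves convexity if and only if $\Delta_{ij}\omega^u_\rho(S)\ge0$ for all $S$, all distinct $i,j\notin S$ and all $u\in\mathcal K$ carried by $S$.*

*(b) An anonymous distribution $\rho$ preserves convexity if and only if $\Delta_\rho(m,t)\ge0$ for all $1\le t<m\le n-2$.*

**Proof.** Both conditions are clearly necessary.

To show sufficiency in (a), take $u\in\mathcal K$ and put $d(T)=u(T)-u(T\cap S)$. The game $u-d$ is in $\mathcal K$ and is carried by $S$. It therefore suffices to show that $\Delta_{ij}\omega^d_g(S)\ge0$ for every network $g$.

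Let $X$ and $Y$ be the unions of the classes of $g|S$ that are adjacent to $i$ and to $j$, respectively. If $i$ and $j$ are not connected in $g|(S+i+j)$, the second difference is zero. Otherwise, since $d$ vanishes on subsets of $S$, it equals
$$[u((X\cup Y)+i+j)-u(X\cup Y)]-[u(X+i)-u(X)]-[u(Y+j)-u(Y)].$$
This is nonnegative because marginal contributions in $u$ increase with the coalition.

To show sufficiency in (b), let $u\in\mathcal K$ be carried by $S$. By anonymity, averaging $u$ over the permutations of $S$ does not change $\Delta_{ij}\omega^u_\rho(S)$. The average has the form $f(\#(T\cap S))$, where $f$ is convex and $f(0)=f(1)=0$. It thus equals
$$\sum_{t=1}^{\#S-1}[f(t+1)-2f(t)+f(t-1)]\,u_{S,t},$$
a nonnegative combination of quota games. Now apply (a). ∎

For $n=4$ the only inequality in (b) is that of Example 2.2. Hence, for four players and $p<1$, the distribution $\mu_p$ preserves convexity if and only if $p\le\frac12$.

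## 4 The threshold under independent link formation

We abbreviate $\Delta_{\mu_p}(m,t)$ to $\Delta_p(m,t)$. This number does not depend on $n$.

**Theorem II.** *There are constants $n_0$ and $L$ such that the following holds for every $n\ge n_0$.*

*(a) If $0<p\le n^{-1}+\frac32n^{-4/3}$, then $\Delta_p(m,t)>0$ for all $1\le t<m\le n-2$. In particular, $\mu_p$ preserves convexity.*

*(b) If $n^{-1}+Ln^{-4/3}\le p<1$, then $\mu_p$ does not preserve convexity.*

The proof occupies Sections 4.1–4.3. We first record a consequence that also covers some correlated and non-anonymous distributions.

**Corollary 4.1.** *The distributions that preserve convexity form a polytope in $\mathbb P^N$. For $n$ and $p$ as in Theorem II(a), $\mu_p$ is an interior point. For every $\rho$ in the polytope and every $u\in\mathcal K$, the Expected Myerson Value $\Psi^{\mathrm m}(v_u,\rho)$ lies in the core of $\omega^u_\rho$.*

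**Proof.** The games in $\mathcal K$ carried by $S$ form a pointed polyhedral cone. By Theorem I(a), the extreme rays of these cones give finitely many linear inequalities that describe the set.

A nonzero game in such a cone has $u(S)>0$, so its average over the permutations of $S$ is a nonzero combination of quota games. By Theorem II(a), all the inequalities are strict at $\mu_p$. The last assertion follows from Shapley (1971). ∎

### 4.1 Two exact formulas

In this subsection and the next we take $N=S+i+j$, so that $n=m+2$. For $1\le s\le n$ let
$$V_s=\binom{n-1}{s-1}P_s\,q^{s(n-s)}$$
be the probability that the class of $i$ has $s$ members. Put
$$c_s=\frac{(n-s)(q^{-s}-1)}s,\qquad A_s=s(1-c_s)-1,\qquad D_s=s(1-c_s)^2-1-c_s(q^{-s}-1),$$
$$r_k=1-2q^{m-k}\frac{(1-q^{k+1})P_{k+1}}{(1-q^k)^2P_k}+q^{2(m-k)}\frac{P_{k+2}}{(1-q^k)^2P_k}.$$

**Lemma 4.2.** *For $0<p<1$ and $1\le t<m$,*
$$\Delta_p(m,t)=\sum_{k=t+1}^m(k-t)\binom mk q^{k(m-k)}(1-q^k)^2P_k\,r_k,\tag{6}$$
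$$\Gamma:=(n-1)\Delta_p(m,t)=tV_{t+1}+\sum_{s>t}V_s\,[(s-t)D_s-2A_s].\tag{7}$$
*Moreover,*
$$\sum_{s=1}^n sV_sD_s=0.\tag{8}$$

**Proof.** Consider a game $f(\#(T\cap S))$ with $f(0)=0$. A given set of $s$ members of a coalition $T$ is a class of $g|T$ with probability $P_sq^{s(\#T-s)}$. Applying this to $S$, $S+i$, $S+j$ and $N$, we find that the second difference of the expected game is
$$\sum_sP_sq^{s(n-s)}\Big[\tbinom ms(q^{-s}-1)^2f(s)-2\tbinom m{s-1}(q^{-s}-1)f(s-1)+\tbinom m{s-2}f(s-2)\Big].$$
Collecting the coefficients of $f(k)$ gives (6).

Multiplied by $n-1$, the same expression reads
$$\sum_sV_s\Big[\big(sc_s^2-c_s(q^{-s}-1)\big)f(s)-2sc_sf(s-1)+(s-1)f(s-2)\Big].$$
If $f(k)=k-t$ at the three arguments, the bracket equals $(s-t)D_s-2A_s$. For $f(k)=(k-t)_+$ this applies when $s\ge t+2$. At $s=t+1$ the bracket is larger by $t$, and for $s\le t$ it vanishes. This proves (7).

For $f(k)=k$ the expected game is additive, so $\sum_sV_s(sD_s-2A_s)=0$. It remains to show that $\sum_sV_sA_s=0$.

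The probability that $i$ and $j$ are connected is $\sum_sV_s(s-1)/(n-1)$. It is also the probability that $j$ has a link to the class of $i$ in $g|(S+i)$, which is
$$\sum_s\binom{n-2}{s-1}P_sq^{s(n-1-s)}(1-q^s)=\sum_s\frac{V_s\,sc_s}{n-1}.$$
Equating the two gives $\sum_sV_sA_s=0$. ∎

### 4.2 Proof of Theorem II(a)

Put $\delta=1-np$ and $\lambda=-\delta p^{-1/3}$. The hypothesis of (a) implies $\lambda\le\frac32$, and this remains true when $n$ is decreased to $m+2$. If (a) were false, there would thus be a sequence of triples $(p,m,t)$ with
$$p\to0,\qquad\lambda\le\tfrac32,\qquad\Delta_p(m,t)\le0.$$
We show that $\Delta_p(m,t)>0$ along a subsequence. Until the final step we use only that $\lambda$ is bounded above.

Passing to a subsequence, we may assume that $np\to c\in[0,1]$, that $tp$ converges, and that $t$ is constant or tends to infinity.

#### Away from the critical point, and bounded quotas

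**Claim A:** *Suppose that $c=0$, or that $t\to\infty$ and $\lim(\delta+tp/2)>0$. Then eventually $\Delta_p(m,t)>0$.*

By (6), it suffices to show that $\liminf r_k>0$ for every choice of indices $t<k\le m$ that is constant or tends to infinity along a subsequence.

Let $k\to\infty$ and $x=kp$. Since $Q_{k+1}\sim Q_k$,
$$\frac{P_{k+1}}{(1-q^k)P_k}=\frac{Q_{k+1}}{Q_k}\Big(1+\frac p{q^{-k}-1}\Big)^k=\exp\Big(\frac x{e^x-1}\Big)+o(1).$$
Also $1-q^{k+1}\sim1-q^k$ and $q^{m-k}\sim e^{x-np}$. Hence $r_k=(1-\eta)^2+o(1)$, where
$$\eta=\exp\Big(\frac x{1-e^{-x}}-np\Big)\ge e^{\delta+x/2}.$$
Under either hypothesis the right-hand side stays above a constant greater than $1$.

A constant $k\ge2$ can occur only if $c=0$. Cayley's formula then gives $P_k\sim k^{k-2}p^{k-1}$, so
$$r_k\to k^{-k}\big[k^k-2(k+1)^k+(k+2)^k\big].$$
This is positive because $z\mapsto z^k$ is strictly convex. Claim A follows.

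**Claim B:** *If $c>0$ and $t$ is constant, then eventually $\Delta_p(m,t)>0$.*

Let $f(k)=(k-t)_+$ and let $X,Y$ be as in the proof of Theorem I. Let $T_1,\dots,T_\ell$ be the classes of $g|S$ contained in $X\cap Y$. If $i$ and $j$ are not connected, the second difference in $g$ is zero. Otherwise it equals
$$f(\#(X\cup Y))-f(\#X)-f(\#Y)+\sum_hf(\#T_h)\ \ge\ \sum_hf(\#T_h)-f(\#(X\cap Y))\ \ge\ -t\,\ell(\ell-1).$$
A class $T$ is adjacent to both $i$ and $j$ with probability at most $(p\,\#T)^2$, independently of the other classes. By (5), $\mathbb E\,\ell(\ell-1)=O(p^4m^{8/3})=O(p^{4/3})$.

Now consider the event that $ij\in g$, that $i$ and $j$ each have exactly $t$ neighbours in $S$, and that each of these neighbours has just one link. Its probability is
$$\binom mt\binom{m-t}tp^{2t+1}q^{O(m)}\ge\kappa p.$$
On this event the second difference is $f(2t)=t$. Hence $\Delta_p(m,t)\ge\kappa p-O(p^{4/3})$, which proves Claim B.

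#### Near the critical point

In the remaining case $t\to\infty$, $\delta\to0$ and $tp\to0$. Put
$$\sigma=\max\{\delta,p^{1/3}\},\qquad x=sp,\qquad\varepsilon_s=\delta+x/2.$$
Then $\sigma\to0$, $|\delta|\le C\sigma$, $p\le\sigma^3$, and eventually $x\le2$ for all $s\le n$.

Since $c_s=(1-\delta-x)(e^x-1)/x+O(p)$, we have, uniformly in $s$,
$$1-c_s=\varepsilon_s+\sum_{h\ge2}\frac{h\,x^h}{(h+1)!}+O(|\delta|x+p).\tag{9}$$
There is also a constant $K$ such that
$$\delta+x/5\ge(\sigma+x)/10\qquad\text{whenever }s\ge K\sigma^{-2}.\tag{10}$$
This is clear if $\sigma=\delta$. Otherwise $p=\sigma^3$, so $x\ge K\sigma$, while $\delta\ge-C\sigma$.

Finally, $V_s=Q_sB_s$, where $B_s$ is the probability that a binomial variable with parameters $n-1$ and $1-q^s$ equals $s-1$. We may assume that $t\sigma^2\to\tau\in[0,\infty]$.

**Claim C:** *If $\tau=\infty$, then eventually $\Gamma>0$.*

By (10), $\varepsilon_s\ge(\sigma+x)/10$ for all $s\ge t$. By (9), eventually $1-c_s\ge\varepsilon_t/2$ for these $s$. Hence $s(1-c_s)^2\to\infty$ uniformly, and
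$$(s-t)D_s-2A_s=s(1-c_s)\big[(1+o(1))(s-t)(1-c_s)-2+o(1)\big].$$
The terms of (7) with $s>t+8/\varepsilon_t$ are therefore positive.

Consider the range $t<s\le t+8/\varepsilon_t$. Since $\varepsilon_t\to0$ and $t\varepsilon_t\to\infty$, we have $s\sim t=o(n)$ and $1-c_s\sim\varepsilon_t$ throughout it. Moreover,
$$\begin{aligned}\log\frac{B_{s+1}}{B_s}&=\log c_s+(n-s-1)\log q+s\log\Big(1+\frac p{q^{-s}-1}\Big)\\&=-\varepsilon_s-(1-\delta-x)+(1-x/2)+O(\varepsilon_t^2)=O(\varepsilon_t^2).\end{aligned}$$
The range has length $8/\varepsilon_t$, so $B_s\sim B_{t+1}$ uniformly. By (2), also $V_s\sim V_{t+1}$. The contribution of this range to (7) is thus a Riemann sum, equal to
$$tV_{t+1}\Big(\int_0^8(y-2)\,dy+o(1)\Big)>0.$$
This proves Claim C.

For finite $\tau$ we need the following estimates.

**Claim D:** *If $s\to\infty$ and $s\sigma^2$ is bounded, then*
$$V_s\sim(2\pi)^{-1/2}s^{-3/2}\psi(ps^{3/2})e^{-s\varepsilon_s^2/2},\qquad D_s=s\varepsilon_s^2-1+o(1).\tag{11}$$
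*Furthermore, $V_s|D_s|\le Cs^{-3/2}e^{-\kappa s\sigma^2}$ for all $s$, and*
$$\Gamma=\sum_s(s-t)_+V_sD_s+O(1).\tag{12}$$

The binomial variable defining $B_s$ has mean
$$\beta_s=s(1-\delta)\frac{1-e^{-x}}x+O(1).$$
In the range of (11) we have $x=O(\sigma)$. The mean is then $s-s\varepsilon_s+O(1)$, the variance is asymptotic to $s$, and $s\varepsilon_s=O(\sqrt s)$. The de Moivre–Laplace theorem, together with (2) and (9), gives (11).

Put $w_s=s(\sigma+x)^2$. We next show that, for all $s$,
$$B_s\le Cs^{-1/2}e^{-\kappa w_s}.$$
The Chernoff bound gives $B_s\le\exp(-(s-1-\beta_s)_+^2/(2s))$. For $s\le n/2$, Stirling's formula supplies an additional factor $Cs^{-1/2}$.

If $s<K\sigma^{-2}$, then $s\le n/2$ and $w_s$ is bounded, which suffices. If $s\ge K\sigma^{-2}$, we use (10) and the inequality $(1-e^{-x})/x\le1-x/4$ on $(0,2]$ to get
$$s-1-\beta_s\ge s(\delta+x/5)-O(1)\ge s(\sigma+x)/11.$$
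This gives the exponential factor. For $s>n/2$ we have $w_s\ge\kappa s$, so the factor $s^{-1/2}$ is obtained by decreasing $\kappa$.

By (2) and (9), both $sQ_s$ and $|D_s|$ are at most $C(1+w_s)$. Hence $V_s$ and $V_s|D_s|$ are at most $Cs^{-3/2}e^{-\kappa s\sigma^2}$. In particular $tV_{t+1}=O(1)$. Since $|A_s|\le1+Cs(\sigma+sp)$,
$$\sum_sV_s|A_s|\le1+C\sum_ss^{-1/2}(\sigma+sp)e^{-\kappa s\sigma^2}=O(1+p\sigma^{-3})=O(1).$$
Now (12) follows from (7), and Claim D is proved.

#### Completing the argument

Suppose that $\tau=0$. By (8) and (12),
$$\Gamma=-\sum_s\min\{s,t\}V_sD_s+O(1).$$
For $s=\lceil yt\rceil$ with $y>0$ fixed, (11) gives $V_s\sim(2\pi)^{-1/2}s^{-3/2}$ and $D_s\to-1$. By Claim D and dominated convergence,
$$t^{-1/2}\,\Gamma\to(2\pi)^{-1/2}\int_0^\infty\min\{y,1\}\,y^{-3/2}\,dy>0.$$

Suppose finally that $0<\tau<\infty$. We may assume that $\delta/\sigma\to a$ and $p/\sigma^3\to b$, where $\max\{a,b\}=1$. Put
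$$V(y)=(2\pi)^{-1/2}y^{-3/2}\psi(by^{3/2})e^{-y(a+by/2)^2/2},\qquad D(y)=y(a+by/2)^2-1.$$
Setting $s=\lceil y\sigma^{-2}\rceil$ in (12) and (8), dominated convergence gives
$$\sigma\Gamma\to\int_0^\infty(y-\tau)_+V(y)D(y)\,dy,\qquad\int_0^\infty yV(y)D(y)\,dy=0.\tag{13}$$

We now use $\lambda\le\frac32$ to show that $D$ changes sign only once. If $a\ge0$, then $D$ is increasing. If $a<0$, then $b=1$ and $a=-\lim\lambda\ge-\frac32$. The only local maximum of $D$ is then at $y=2|a|/3$, where $D=(2|a|/3)^3-1\le0$.

In both cases there is a $y_0>0$ with $D\le0$ on $(0,y_0]$ and $D>0$ on $(y_0,\infty)$. By the second part of (13), the limit of $\sigma\Gamma$ equals
$$\int_0^\infty\big[(1-\tau/y)_+-(1-\tau/y_0)_+\big]\,yV(y)D(y)\,dy.$$
The integrand is nonnegative, and it is positive for large $y$. Hence $\Gamma>0$ eventually.

Every case contradicts $\Delta_p(m,t)\le0$. Together with Theorem I(b), this proves Theorem II(a). ∎

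### 4.3 Proof of Theorem II(b)

Define
$$Z(\lambda)=\int_1^\infty y\Lambda_\lambda(y)\,dy,\qquad U(\lambda)=\int_1^\infty\Lambda_\lambda(y)\,dy,\qquad\Phi=Z-U.$$
Differentiating (3) under the integral sign gives
$$\Phi''(\lambda)=\int_0^\infty(y-1)_+\,y\Lambda_\lambda(y)\,[\,y(y/2-\lambda)^2-1\,]\,dy.$$
This is the limit in (13) for $a=-\lambda$ and $b=\tau=1$.

#### The limit is negative for some $\lambda$

**Claim E:** *There is a $\lambda_1>0$ with $\Phi''(\lambda_1)<0$.*

We show that $\Phi$ approaches the line $2\lambda-1$ from below as $\lambda\to\infty$.

Let $\gamma(y)=(2\pi)^{-1/2}y^{-3/2}e^{-\lambda^2y/2}$. For $\lambda>0$, integration by parts gives $\int_\varepsilon^\infty\gamma=\sqrt{2/(\pi\varepsilon)}-\lambda+o(1)$ as $\varepsilon\to0$. Subtracting this from (4), we obtain
$$Z(\lambda)=2\lambda+\int_1^\infty\gamma(y)\,dy-\int_0^1\gamma(y)\Big[M(y^{3/2})e^{\lambda y^2/2-y^3/6}-1\Big]dy.$$
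For $\lambda\ge2$ and $y\le1$, the bracket lies between $\kappa y^{3/2}$ and $C(y^{3/2}+\lambda y^2)e^{\lambda^2y/4}$. The first integral is $O(e^{-\lambda^2/2})$. For large $\lambda$ it follows that
$$\kappa\lambda^{-2}\le2\lambda-Z(\lambda)\le C\lambda^{-2}.$$

Next, $U(\lambda)\to1$. On $[1,\lambda]$ the integrand is at most $Cy^{1/2}e^{-\lambda^2/8}$. On $[\lambda,\infty)$ we substitute $y=2\lambda+z\sqrt{2/\lambda}$ and use $\psi(y^{3/2})\sim y^3/2$. The new integrand converges to the standard normal density and is dominated by $C(1+|z|)e^{-z^2/4}$.

We also need a lower bound with a rate. By Section 2.2, $U(\lambda)$ is the expected number of excursions of length at least $1$. If $W>2-\lambda$ on $[0,2]$, then $W(s)+\lambda s-s^2/2$ is positive on $[1,2]$, so such an excursion exists. The reflection principle gives $U(\lambda)\ge1-Ce^{-\kappa\lambda^2}$.

Consequently,
$$\Phi(\lambda)-(2\lambda-1)=(Z(\lambda)-2\lambda)+(1-U(\lambda))$$
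tends to zero and is negative for large $\lambda$. A convex function on $(0,\infty)$ that tends to zero at infinity is nonnegative. Hence $\Phi$ is not convex, which proves Claim E.

#### Covering all larger link probabilities

Let $p\to0$, $m+2=\lfloor p^{-1}+\lambda_1p^{-2/3}\rfloor$ and $t=\lfloor p^{-2/3}\rfloor$. The limit (13) was derived without the bound $\frac32$, so $p^{1/3}\Gamma\to\Phi''(\lambda_1)<0$.

By Theorem I there is thus a $p_0>0$ such that $\mu_p$ fails to preserve convexity on $n$ players whenever
$$p\le p_0\quad\text{and}\quad n\ge p^{-1}+\lambda_1p^{-2/3}.$$
Take $L=\lambda_1+1$. For large $n$, the second inequality holds for all $p\ge n^{-1}+Ln^{-4/3}$.

For $p_0<p<1$ we use the trade game. The two traders have expected worth $p$, and one intermediary adds $qp^2$. Convexity would imply $1\ge\omega^u_{\mu_p}(N)\ge p+(n-2)qp^2$, that is, $(n-2)p^2\le1$. This is false once $n>2+p_0^{-2}$. ∎

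## 5 The core and the Expected Position Value

### 5.1 The Expected Myerson Value can leave the core

A game that is not convex may still contain its Shapley value in its core. We show that core stability for all convex games nevertheless fails when $p$ is a sufficiently large constant multiple of $1/n$.

Let $\theta(c)$ be the largest solution of $1-\theta=e^{-c\theta}$ in $[0,1]$. For $c>1$ we have $1/c=\int_0^1(1-\theta)^z\,dz$, and hence
$$c^2\theta'(c)=\Big(\int_0^1z(1-\theta)^{z-1}dz\Big)^{-1}.$$
This decreases from $2$ to $0$ as $c$ increases from $1$ to $\infty$. The equation
$$c^2\theta'(c)=\int_1^cx\,\theta'(x)\,dx$$
therefore has a unique solution $c_0>1$. Numerically, $c_0\approx2.02$.

**Theorem III.** *Fix $c>c_0$ and let $p=c/n$. For all large $n$ there is a quota game $u$ such that $\Psi^{\mathrm m}(v_u,\mu_p)$ is not in the core of $\omega^u_{\mu_p}$.*

**Proof.** Put $\bar\theta=\int_0^1\theta(cz)\,dz$. Integration by parts turns $c>c_0$ into $c\theta'(c)<\theta(c)-\bar\theta$. We can therefore choose $y\in(1/c,1)$ with
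$$\theta(c)-\theta(cy)<(1-y)(\theta(c)-\bar\theta).\tag{14}$$
Let $u=u_{S,t}$ with $\#S=\lfloor yn\rfloor$ and $t=\lfloor\sqrt n\rfloor$, and let $\omega$ be its expected game.

We use the theorem of Erdős and Rényi (1960). On $k$ players with $kp\to x\ne1$, and with probability tending to one, all classes have size $O(\log k)$, except for one class of size $(\theta(x)+o(1))k$ when $x>1$. Given its size, that class is a uniformly random subset. Hence
$$\omega(N)/n\to y\theta(c),\qquad\omega(S)/n\to y\theta(cy).$$

Take $a\in S$ and $i\notin S$. Let $T_z$ contain each of the other players independently with probability $z$. Owen's (1972) diagonal formula yields
$$\phi_a(\omega)-\phi_i(\omega)=\int_0^1\mathbb E\,[\omega(T_z+a)-\omega(T_z+i)]\,dz.$$
By anonymity, the integrand is the probability that the class of $a$ in $g|(T_z+a)$ contains more than $t$ members of $S$. For $z\ne1/c$ this tends to $\theta(cz)$. Thus $\phi_a-\phi_i\to\bar\theta$.

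Efficiency and symmetry give $\omega(N)=n\phi_i+\#S\,(\phi_a-\phi_i)$, so $\phi_i\to y(\theta(c)-\bar\theta)$. The total payoff of $S$, divided by $n$, therefore tends to
$$y\theta(c)-(1-y)\,y\,(\theta(c)-\bar\theta).$$
By (14) this is less than $y\theta(cy)$. For large $n$, the coalition $S$ receives less than $\omega(S)$. ∎

### 5.2 Randomness does not restore convexity in links

The Expected Position Value gives each player half of the Shapley values of her links in the *expected link game*
$$R(h)=\sum_g\rho(g)\,v_u(g\cap h),$$
whose players are the links (Ghintran et al., 2012; Chakrabarti et al., 2021). For this game there is no counterpart of Theorem II(a).

**Proposition 5.1.** *The expected link game is convex for every $u\in\mathcal K$ if and only if every network with positive probability under $\rho$ is cycle-free.*

**Proof.** For a cycle-free $g$, the game $h\mapsto v_u(g\cap h)$ is convex (van den Nouweland and Borm, 1991). Averaging gives sufficiency.

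Conversely, let $h$ be a cycle in a network of positive probability. Let $e=ab$ and $e'$ be distinct links of $h$, and take the trade game of $a$ and $b$. Within $h$ the traders are joined only by $e$ and by the path $h-e$. Therefore
$$R(h)-R(h-e)-R(h-e')+R(h-e-e')=-\sum_{g\supseteq h}\rho(g)<0.\qquad∎$$

## 6 Concluding remarks

For a fixed network, the preservation of convexity depends on whether its cycles are complete. Under independent links with a common probability, it depends on whether the giant component has emerged.

Three questions remain open. First, our proof gives no explicit values for $n_0$ and $L$, and it does not settle the interval between the two bounds of Theorem II. Second, we have not determined whether the Expected Myerson Value lies in the core for all convex games when $p=c/n$ and $1<c\le c_0$. Third, Chakrabarti et al. (2021) model an institution by conditioning on a designated player having a link. Theorem I(a) applies to this distribution, but we do not know its threshold.
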